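# The Exact Value of Data Offloading in Distributed Learning for Fog Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fog networks let devices pass training data to their neighbors, so that several devices can work on the same datapoints. We determine exactly how much communication this saves. For every offloading topology $G$ and every condition number $\kappa$, we characterize the optimal linear convergence rate on smooth, strongly convex losses, in the standard span model with unlimited local computation. No similarity between local datasets is assumed. A stationary protocol approaches this rate, and a single hard instance shows that no protocol exceeds it. The number of rounds needed per factor $e$ of accuracy is $\frac12\rho(G)\sqrt\kappa$, up to an additive error of five, where $\rho(G)$ depends only on the network. We evaluate $\rho$ exactly for hierarchical networks, and up to constant factors for the best networks of given degree and for hypercube networks. On the latter, offloading gives an unbounded speedup even though all mixing matrices have second singular value bounded away from zero. On the same networks, least squares needs polynomially fewer rounds than general convex learning. Quadratics are therefore no longer the hardest losses once data can be offloaded.

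## I. Introduction

Vehicles, factories and personal devices collect more data than can be gathered in one place. Federated learning [2] trains a model on such data by alternating local computation with aggregation at a server. Aggregations are slow and costly, so their number is a basic measure of efficiency.

When local datasets are unrelated, local computation does little to reduce this number. Problems with condition number $\kappa$ need order $\sqrt\kappa\log(1/\epsilon)$ rounds, however much each device computes [3]. Wang, Ruan, Tu, Wagle, Brinton and Joe-Wong [1] proposed using a further resource of fog networks: devices can *offload* data over direct links. They choose the transfers by trading their cost against an upper bound on the learning error. They also note that this bound is probably loose for non-i.i.d. data, since offloading mixes the local distributions.

This leaves a basic question: *How fast can a model be learned on a given network, if offloading is used as well as possible?* In this paper we answer it for every topology.

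### A. Offloading in Fog Environments

The answer depends on the pattern of the links as well as on their number. Three settings illustrate this.

**Edge-server deployments.** Each sensor sends its data to one edge server. Unless some server receives more than half of all data, this does not change even the leading constant in the number of rounds.

**Privacy-sensitive applications.** Each device holds at most $D$ datasets, obtained from devices that trust it. Well-chosen links reduce the number of rounds by a factor of order $\sqrt D$, and no choice does better.

**Proximity networks.** Data may travel a bounded number of hops. On a $k$-dimensional hypercube, $r\le k/8$ hops give a speedup of order $1+r/\sqrt k$. For least squares the speedup is at least exponential in $r^2/k$.

### B. Outline and Summary of Contributions

Section II reviews earlier work. Our contributions are as follows.

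**Determining the optimal rate** (Section III). We define a number $\theta^\star(G,\kappa)$ by one inequality about orthogonal projections. It involves neither loss functions nor a time horizon. The optimal contraction of the squared error per round is exactly $1-\theta^\star$ (Theorems 1 and 2).

**Separating the network from the learning task** (Section IV-A). We show that $1/\theta^\star$ is within an additive constant of $\frac12\rho(G)\sqrt\kappa$, uniformly over all networks and all $\kappa\ge1$ (Theorem 3). For large $\kappa$, offloading thus saves exactly a factor $1/(2\rho(G))$ over a network in which no data moves and no device holds a majority of it.

**Evaluating topologies and losses** (Sections IV-B and IV-C). We analyze the three settings above (Theorems 4–6) and separate least squares from general convex learning (Theorem 7).

## II. Related Work

We relate our results to (i) the complexity of distributed learning and (ii) work on sharing data between devices.

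### A. Distributed and Federated Learning

Arjevani and Shamir [3] proved round lower bounds for disjoint datasets by splitting Nesterov's quadratic chain [5] between machines. Scaman et al. [4] obtained optimal orders when a graph restricts the exchange of *parameters*. Both works assume that iterates stay in a span generated by local operations, as we do. For disjoint datasets, Peaceman–Rachford splitting attains the accelerated rate [6], [7]. Our graph instead restricts the movement of *data*.

On a single machine, the exact first-order complexity of smooth, strongly convex minimization is due to Drori and Taylor [8], [9]. We borrow two ideas from that line of work. One is to describe worst cases by Gram matrices and interpolation inequalities [10], [11]. The other is to turn multipliers of orthogonality constraints into the coefficients of an algorithm [12]. Our passage from finite moment problems to a Hilbert space follows [13]. The new difficulty is that devices act simultaneously on overlapping information, so the subspaces they explore are neither nested nor orthogonal.

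### B. Offloading

Our setting is taken from [1]. Zhao et al. [14] observed that sharing a little data improves federated averaging, and Li et al. [15] quantified the effect of global shuffling on gradient dissimilarity.

The closest complexity result is by Lee et al. [16]. With $m$ datapoints per machine and extra points sampled from the entire dataset, they obtain $\tilde O((1+\sqrt{\kappa/m})\log(1/\epsilon))$ rounds and a lower bound that matches up to logarithms. Jin et al. [17] show that such samples can be reused. These methods sample from the global dataset, which a fog topology generally forbids. Replication along expanders has been used to tolerate stragglers [18]. We are not aware of an earlier exact convergence rate for overlapping data.

## III. Model and Optimization Formulation

We describe the network (Section III-A) and the learning protocols (Section III-B), and then formulate the problem whose value is the optimal rate (Section III-C).

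### A. Fog Computing System Model

Let $V$ be a finite set of devices with directed links $E$. A set $S\subseteq V$ of $n$ *sources* collects data. Source $i$ has a fraction $q_i>0$ of it, and $\sum_iq_i=1$. The devices that may hold the data of source $i$, and the sources available to device $j$, are

$$M_i=\{i\}\cup\{j:(i,j)\in E\},\qquad N_j=\{i\in S:j\in M_i\}.$$

We write $G$ for the graph together with the weights $q$.

Our general results use only that each $M_i$ is nonempty. They therefore cover relaying, by enlarging $E$. They also cover any fixed partial placement of data, by treating each block of datapoints as a source.

### B. Machine Learning Model

*1) Objective:* Source $i$ has a convex, $\beta$-smooth loss $L_i$ on a real Hilbert space. The goal is to find the minimizer $w^\star$ of

$$L(w)=\sum_iq_iL_i(w)+\frac\mu2|w|^2 .$$

We scale so that $\beta=1$, and put $\kappa=1/\mu\ge1$.

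*2) Protocols:* Let $\mathcal K_0=\{0\}$. In round $t$, device $j$ may compute vectors in $\mathcal U_j(t)$, the smallest closed subspace that contains $\mathcal K_{t-1}$ and is mapped into itself by $\nabla L_i$ for every $i\in N_j$. All results are then shared, so $\mathcal K_t$ is the closed span of the spaces $\mathcal U_j(t)$. After $R$ rounds the protocol outputs some $\hat w\in\mathcal K_R$.

This allows any number of local gradient or proximal steps, adaptive or random coefficients, and messages of any size. Every exchange of computed vectors counts as a round. Let $R^\star(\epsilon)$, for $0<\epsilon<1$, be the least $R$ for which some protocol guarantees $|\hat w-w^\star|^2\le\epsilon|w^\star|^2$ on all instances.

Our protocol lets device $j$ keep a copy of each dataset in $N_j$. Our lower bound applies to every policy for offloading along $E$, including the time-dependent policies of [1]. To see this, give all datapoints of source $i$ the same loss $L_i$.

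### C. Optimization Model for the Progress per Round

Suppose $P_j$ is the orthogonal projection onto a subspace that $\nabla L_i$ maps into itself. Convexity gives

$$L_i(v)\ge L_i(P_jv)+\langle\nabla L_i(P_jv),v-P_jv\rangle=L_i(P_jv).$$

So $L_i$ cannot increase under any product of the projections of devices that hold its data. This motivates the following definitions.

A *word* for source $i$ is a nonempty string $\omega=j_1\cdots j_\ell$ over $M_i$ whose adjacent letters differ. Put $P_\omega=P_{j_1}\cdots P_{j_\ell}$. Let $\mathcal P_i$ be the set of finite convex combinations of these products. Its elements are formal expressions, which can be evaluated at any family $P=(P_j)_{j\in V}$ of orthogonal projections on any real Hilbert space. Every evaluation has norm at most one.

For a tuple of vectors $g=(g_i)_{i\in S}$, define

$$\|g\|^2=\sum_iq_i|g_i|^2,\qquad x(g)=-\kappa\sum_iq_ig_i,\qquad y_i(g)=x(g)-g_i .$$

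The optimal gradients $g_i^\star=\nabla L_i(w^\star)$ satisfy $x(g^\star)=w^\star$.

Call $\theta\in(0,1)$ *certified* if there are $c_i>0$, $p_i\in\mathcal P_i$ and $\delta>0$ such that

$$\sum_iq_ic_i\,\langle g_i,(I-\theta p_i)\,y_i(g)\rangle\le-\delta\|g\|^2\quad\text{for all }P\text{ and }g.\tag{1}$$

The certified values form an open set, which is nonempty by Appendix C. Let $\theta^\star=\theta^\star(G,\kappa)$ be its supremum.

**Theorem 1** (Achievable rate). *If (1) holds, there is a deterministic protocol whose output after any number $R\ge1$ of rounds satisfies*

$$|\hat w-w^\star|^2\le\frac{2\kappa^3\max_ic_i}{\delta}\,(1-\theta)^{R-1}|w^\star|^2 .$$

*Its coefficients do not depend on the losses, the dimension or the round. In each round, each device sends at most $n$ vectors, computed by a linearly convergent local gradient iteration.*

*Proof:* See Appendix A. Semidefinite duality turns (1) into one system of equations per device, with one copy of a local loss for each word. The multipliers also give the server's update. ∎

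**Theorem 2** (Matching lower bound). *For every $G$ and $\kappa$ there are losses on $\ell_2$ with $w^\star\ne0$ such that, for every $R\ge1$ and every $\hat w\in\mathcal K_R$,*

$$|\hat w-w^\star|^2\ge(1-\theta^\star)^R|w^\star|^2 .$$

*Proof:* See Appendix B. A value of $\theta$ that is not certified yields a configuration of projections and vectors. We chain scaled copies of it, and take each $L_i$ to be half the squared distance to an invariant convex set. ∎

Together, the theorems show that the $R$-th root of the minimax relative squared error tends to $1-\theta^\star$.

## IV. Optimization Model Analysis

We first extract the effect of the network from (1). We then evaluate it for specific topologies and losses.

### A. The Value of Offloading

Write $\bar p=\sum_iq_ip_i$, and define

$$\rho(G)^2=\inf_{p_i\in\mathcal P_i,\ t_i\in\mathbb R}\ \sup_{P,\ |x|=1}\ \sum_iq_i\,\big|(p_i-\bar p+t_iI)x\big|^2 .\tag{2}$$

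Each source builds an operator from the devices that hold its data, and $\rho$ measures how nearly these operators can agree. We always have $\rho\le\frac12$. Indeed, if each $p_i$ is a single projection, then $\sum_iq_i(p_i-\bar p)^2=\bar p-\bar p^2\preceq\frac14I$.

**Theorem 3** (Value of offloading). *For every $G$ and every $\kappa\ge1$,*

$$-4\le\frac1{\theta^\star}-\frac{\rho(G)\sqrt\kappa}{2}\le3 .$$

*Moreover,*

$$\Big(\frac{\rho\sqrt\kappa}{2}-5\Big)\ln\frac1\epsilon\ \le\ R^\star(\epsilon)\ \le\ \Big(\frac{\rho\sqrt\kappa}{2}+3\Big)\ln\frac{100\kappa^4}{\epsilon}+2 .$$

*Proof:* See Appendix C. We convert between the weights $c_i$ in (1) and the shifts $t_i$ in (2). ∎

None of these constants depends on the size of the network. Up to them, a designer who compares placements of data only needs to compare their values of $\rho$. The following lemma gives two ways to estimate it.

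**Lemma 1** (Estimating $\rho$).

*(a) The infimum and supremum in (2) may be exchanged.*

*(b) Let $X\subseteq V$ be a random set, and let $B_i$ be real random variables with $\mathbb EB_i=0$, $\sum_iq_iB_i=0$ and $\sum_iq_i\mathbb EB_i^2\le1$. Suppose that $\mathbb E[B_i\mathbf 1\{X\cap J\ne\emptyset\}]\ge\alpha$ for all $i$ and all nonempty $J\subseteq M_i$. Then $\rho\ge\alpha$.*

*Proof:* (a) The objective in (2) is convex in $(p,t)$. It is continuous and affine in the moments $\langle x,P_\omega x\rangle$, which range over a compact convex set by Lemma 2 in Appendix B. Fan's minimax theorem [19] applies.

(b) Work in $L^2$ of the probability space. Let $x=1$, and let $P_j$ be multiplication by $\mathbf 1\{j\notin X\}$. A word with letter set $J$ has $P_\omega x=\mathbf 1\{X\cap J=\emptyset\}$. Hence

$$\sum_iq_i\langle B_i,(p_i-\bar p+t_iI)x\rangle=\sum_iq_i\langle B_i,p_ix\rangle\le-\alpha,$$

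and Cauchy–Schwarz gives the claim. ∎

### B. Effect of Fog Topology

Table I summarizes the results of this subsection.

**Table I.** Speedup from offloading as $\kappa\to\infty$.

| Topology | Speedup $1/(2\rho)$ |
|---|---|
| Hierarchical, largest data share $Q\le1/2$ | $1$ |
| Hierarchical, $1/2<Q<1$ | $1/(2\sqrt{Q(1-Q)})$ |
| Best network with $D$ datasets per device | between $\sqrt D/2$ and $2\sqrt D$ |
| $k$-dimensional hypercube, $r\le k/8$ hops | $\Theta(1+r/\sqrt k)$ |

*1) Hierarchical topologies:* Suppose the sources are partitioned into clusters. Each $N_j$ lies within one cluster, and each cluster is held in full by some device, its edge server. Singleton clusters describe learning without offloading.

**Theorem 4** (Hierarchical networks). *Let $Q$ be the largest total weight of a cluster. Then $\rho=\frac12$ if $Q\le\frac12$, and $\rho=\sqrt{Q(1-Q)}$ otherwise.*

*Proof:* Let $Q_c$ be the weight of cluster $c$, and put $b=\max\{0,2Q-1\}$. We show that $\rho^2=(1-b^2)/4$.

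For the upper bound, let $p_i$ be the projection of the edge server of $i$, and let $t_i=0$. Then $2\bar p-I$ is an average of isometries with weights $Q_c$, so $|(2\bar p-I)x|\ge b$. The objective in (2) equals $\frac14(1-|(2\bar p-I)x|^2)$.

For the lower bound, the polygon inequality gives unit vectors $e_c\in\mathbb R^2$ whose mean $\bar e=\sum_cQ_ce_c$ has length $b$. Fix a unit vector $x$ and reflections $T_c$ with $T_cx=e_c$. Give every device serving cluster $c$ the projection $(I\pm T_c)/2$, with the same sign for all clusters. For $i$ in cluster $c$, every choice of $p$ gives $(p_i-\bar p)x=\pm(e_c-\bar e)/2$. Averaged over the two signs, the objective is $(1-b^2)/4+\sum_iq_it_i^2$. ∎

*2) Topologies of bounded degree:* We next ask for the best trust network when each device can store only a few datasets.

**Theorem 5** (Best network of given degree). *Let $S=V$, $q_i=1/n$ and $3\le D\le n/2$. Every topology with $|N_j|\le D$ for all $j$ has $\rho\ge1/(4\sqrt D)$. Some such topology has $\rho\le1/\sqrt D$.*

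*Proof:* Let $Y$ be a uniformly random set of $\lfloor n/(2D)\rfloor$ sources, and put $a=|Y|/n\in[\frac1{4D},\frac1{2D}]$. Apply Lemma 1(b) with

$$X=\{j:N_j\cap Y=\emptyset\},\qquad B_i=(a-\mathbf 1\{i\in Y\})/\sqrt a .$$

A nonempty $J\subseteq M_i$ meets $X$ with probability at least $1-Da\ge\frac12$. When it does, $i\notin Y$ and $B_i=\sqrt a$. Hence $\rho\ge\sqrt a/2$.

Conversely, by [20] there is a $D$-regular bipartite multigraph on $n+n$ vertices whose biadjacency matrix has second singular value at most $2\sqrt{D-1}$. Let $W$ be that matrix divided by $D$, relabeled along a perfect matching so that its diagonal is positive. Take $M_i=\{j:W_{ij}>0\}$ and $p_i=\sum_jW_{ij}P_j$. Then

$$(p_i-\bar p)x=\sum_j\big(W_{ij}-\tfrac1n\big)\big(P_j-\tfrac12I\big)x .$$

Each vector $(P_j-\frac12I)x$ has length $\frac12$, so $\rho\le\sqrt{D-1}/D$. ∎

*3) Proximity topologies:* The last argument shows that, for uniform $q$, $2\rho$ is at most the second singular value of any doubly stochastic matrix supported on the links. The next example shows that this spectral bound can be far from the truth.

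Let $G_{k,r}$ have $S=V=\{0,1\}^k$ and uniform weights. Let $M_i$ be the ball of radius $r$ around $i$ in the Hamming distance $d$.

**Theorem 6** (Hypercube networks). *For integers $0\le r\le k/8$,*

$$\frac{\sqrt k}{16(r+1+\sqrt k)}\le\rho(G_{k,r})\le\min\Big\{\frac12,\frac{\sqrt k}{2(r+1)}\Big\}.$$

*If (2) is restricted to words of length one, the resulting value of $\rho$ is at least $3/8$.*

*Proof:* See Appendix D. The upper bound uses long words to project onto what all devices in a ball have in common, and averages over the radius of the ball. ∎

For $r=\lfloor k/8\rfloor$, the spectral bound promises a speedup of at most $4/3$, whatever mixing matrix is used. The true speedup is $\Theta(\sqrt{\log n})$. Words of length greater than one are therefore essential in (1) and (2).

### C. Effect of the Loss Function

Without offloading, quadratics already force order $\sqrt\kappa\log(1/\epsilon)$ rounds [3]. With offloading, they can be much easier than other convex losses.

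**Theorem 7** (Least squares). *There is an absolute constant $c>0$ with the following property. If all $L_i$ are quadratic, then on $G_{k,r}$ accuracy $\epsilon$ can be reached in*

$$O\big((1+e^{-cr^2/k}\sqrt\kappa)\log(2\kappa/\epsilon)\big)$$

*rounds, with one vector per device per round.*

*Proof:* See Appendix E. Devices combine their neighbors' Hessians with weights of both signs. The resulting operators can be indefinite, so we invert them with an imaginary shift. ∎

Take $r=\lfloor k/8\rfloor$, $\kappa=e^{2cr^2/k}=n^{\Theta(1)}$ and $\epsilon=1/n$. Least squares then needs $O(\log n)$ rounds. By Theorems 3 and 6, general convex losses with the same condition number need $n^{\Omega(1)}$ rounds.

## V. Conclusion and Future Work

We determined the optimal convergence rate of smooth, strongly convex learning with offloaded data on every topology. Up to an additive constant number of rounds per factor $e$ of accuracy, the network enters through the single number $\rho(G)$.

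Several questions remain. First, our lower bound is proved for span protocols in infinite dimension, and we have not extended it to arbitrary protocols. Second, the local problems grow with the word length. We have no general bound on the length needed to approach $\theta^\star$, and no efficient method for computing $\rho$. Finally, for mobile networks it would be useful to treat topologies that change during training.

## Appendix

### A. Proof of Theorem 1

*Step 1: Notation.* Define

$$\mathcal N(g)=-\sum_iq_ic_i\langle g_i,y_i(g)\rangle .$$

Taking all $P_j=0$ in (1) gives the first of the bounds

$$\delta\|g\|^2\le\mathcal N(g)\le2\kappa\max_ic_i\,\|g\|^2 .\tag{3}$$

The second follows from $|x(g)|\le\kappa\|g\|$. Let $\langle\cdot,\cdot\rangle_{\mathcal N}$ be the symmetric bilinear form of $\mathcal N$.

Inequality (1) survives small changes of $\theta$ and of the coefficients of $p_i$, with a smaller margin. We may thus assume that it holds for some $\theta_1>\theta$, with the same $c_i$ and a margin $\delta_1>0$. We may also assume that, for some $\ell$, each $p_i$ gives positive weight to exactly the words for $i$ of length at most $\ell$.

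Let $\mathcal A$ be the set of these pairs $a=(i,\omega)$. Let $\mathcal A_j$ contain the pairs whose word begins with $j$. Deleting the first letter of the word gives the *parent* $a^-$. This defines one tree for each source, with root $(i,\emptyset)\notin\mathcal A$. Since adjacent letters differ, $a\in\mathcal A_j$ implies $a^-\notin\mathcal A_j$.

Let $\nu_a>0$ be $\theta_1q_ic_i$ times the weight of $\omega$ in $p_i$. Let $\lambda_a>0$ be the sum of $\nu$ over $a$ and its descendants. In any expression indexed by $a$, the letter $i$ denotes the source of $a$.

*Step 2: Multipliers.* Consider vector variables $g=(g_i)$, $\zeta=(\zeta_i)$ and $u=(u_a)_{a\in\mathcal A}$, with the convention $u_{(i,\emptyset)}=y_i(g)$. Define the quadratic form

$$\mathcal Q=2\langle\zeta,g\rangle_{\mathcal N}-\mathcal N(\zeta)-(1-\theta)\mathcal N(g)+\sum_a\nu_a\langle g_i,y_i(g)-u_a\rangle .$$

Since $\sum_a\nu_a\langle g_i,y_i(g)\rangle=-\theta_1\mathcal N(g)$, we also have

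$$\mathcal Q=-\mathcal N(g-\zeta)-\sum_a\nu_a\langle g_i,u_a\rangle-(\theta_1-\theta)\mathcal N(g).$$

Impose the constraints

$$\langle u_{a^-}-u_a,u_b\rangle=0\quad(j\in V;\ a,b\in\mathcal A_j),\qquad\langle\zeta_i,u_b\rangle=0\quad(i\in S,\ b\in\mathcal A).\tag{4}$$

We claim that under (4), $\mathcal Q<0$ unless all variables vanish.

Let $P_j$ project onto the span of $\{u_b:b\in\mathcal A_j\}$. The first constraints say that $u_a=P_ju_{a^-}$ for $a\in\mathcal A_j$. Hence $u_{(i,\omega)}=P_\omega y_i(g)$. The second constraints say that every $P_j$ annihilates every $\zeta_i$. Therefore

$$\langle g_i,u_a\rangle=\langle g_i-\zeta_i,P_\omega y_i(g-\zeta)\rangle .$$

Applying (1) to $g-\zeta$ gives

$$\mathcal Q\le-\delta_1\|g-\zeta\|^2-(\theta_1-\theta)\mathcal N(g).$$

This is negative unless $g=\zeta=0$, and then $u=0$ as well. The claim follows.

The form $\mathcal Q$ and the left sides of (4) are linear in the Gram matrix of the variables. Their joint range over positive semidefinite matrices of trace one is compact and convex. By the claim, it misses the closed ray $\{(s,0):s\ge0\}$. Strict separation gives a negative definite linear combination of these forms in which $\mathcal Q$ has a nonnegative coefficient. We may increase that coefficient slightly and then scale it to one.

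Thus there are real matrices $\Lambda$, block diagonal with blocks indexed by the $\mathcal A_j$, and $K\in\mathbb R^{S\times\mathcal A}$ such that

$$\mathcal Q+\sum_a\langle u_{a^-}-u_a,(\Lambda u)_a\rangle-2\langle\zeta,Ku\rangle_{\mathcal N}\tag{5}$$

is negative definite. The last term can be written in this way because $\mathcal N$ is nondegenerate.

We draw two consequences. First, take $g=\zeta=0$ and $u\ne0$ supported on one $\mathcal A_j$. Then (5) gives $\sum_a\langle u_a,(\Lambda u)_a\rangle>0$, so each block of $\Lambda$ has a positive definite symmetric part. Second, take $\zeta=g-Ku$. For all $g$ and $u$ we obtain

$$\mathcal N(g-Ku)\le(1-\theta)\mathcal N(g)-\Big[\sum_a\nu_a\langle g_i,y_i(g)-u_a\rangle+\sum_a\langle u_{a^-}-u_a,(\Lambda u)_a\rangle\Big].\tag{6}$$

*Step 3: The protocol.* The first round computes $g_i^0=\nabla L_i(0)$. Given $g^t$, device $j$ finds points $v_a$, for $a\in\mathcal A_j$, such that the vectors

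$$h_a=\nabla L_i(v_a)-g_i^t,\qquad u_a=v_a-\nabla L_i(v_a)-y_i(g^t)\tag{7}$$

satisfy

$$\lambda_ah_a+(\Lambda u)_a=0\qquad(a\in\mathcal A_j).\tag{8}$$

It sends the $n$ vectors $\sum_{a\in\mathcal A_j}K_{i'a}u_a$, for $i'\in S$. The server sets $g^{t+1}=g^t+Ku$, and the current model is $x(g^{t+1})$.

System (8) involves only the unknowns of device $j$ and the losses it holds. To solve it, put $z_a=v_a-x(g^t)=u_a+h_a$. Let $A=\operatorname{diag}(\lambda)^{-1}\Lambda$ on the block $\mathcal A_j$, and use the $\lambda$-weighted norm. In that norm $A$ has a positive definite symmetric part, so $T=(I-A)(I+A)^{-1}$ has norm less than one.

The equation $h=-Au$ is equivalent to $z=T(z-2h(z))$. The map $z\mapsto z-2h(z)$ is nonexpansive, because each $L_i$ is convex and $1$-smooth. Fixed-point iteration from $z=0$ therefore converges linearly to the unique solution, and it stays in the subspace allowed to device $j$.

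*Step 4: Contraction.* Let $g=g^\star-g^t$. Assign the point $w^\star$ to each root. Then (7) gives $h_{(i,\emptyset)}=g_i$ and $u_{(i,\emptyset)}=y_i(g)$, in agreement with our convention.

Put $\psi_i=L_i-\frac12|\nabla L_i|^2$. The standard inequality [5]

$$L_i(v')\ge L_i(v)+\langle\nabla L_i(v),v'-v\rangle+\tfrac12|\nabla L_i(v')-\nabla L_i(v)|^2$$

becomes, for any two nodes $b,b'$ of the tree of source $i$,

$$\psi_i(v_{b'})-\psi_i(v_b)\ge\langle g_i^t+h_b,u_{b'}-u_b\rangle .$$

Sum this along the cycle that goes from $a$ through its ancestors to the root and then returns to $a$. The terms in $\psi_i$ and $g_i^t$ cancel, leaving

$$\sum_b\langle h_b,u_{b^-}-u_b\rangle\le\langle g_i,y_i(g)-u_a\rangle ,$$

where $b$ ranges over $a$ and its non-root ancestors. Multiply by $\nu_a$ and sum over $a$. Node $b$ receives total weight $\lambda_b$. By (8), the bracket in (6) is then nonnegative. Hence

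$$\mathcal N(g^\star-g^{t+1})\le(1-\theta)\,\mathcal N(g^\star-g^t).$$

Finally, $\|g^\star-g^0\|\le|w^\star|$ and $|x(g^t)-w^\star|\le\kappa\|g^t-g^\star\|$. With (3) and $t=R-1$, this proves the theorem. ∎

### B. Proof of Theorem 2

**Lemma 2** (Moment sets). *Fix finitely many positive weights $q_i$. Consider all families $P$ and all vectors $g_i$ with $\sum_iq_i|g_i|^2=1$. The arrays $(\langle g_i,P_\omega g_{i'}\rangle)$, indexed by $i,i'$ and all strings $\omega$ over $V$ including the empty one, form a convex set that is compact in the product topology. Each array is realized on a separable space.*

*Proof:* Direct sums give convexity, and each entry is bounded. For closedness, take an entrywise convergent sequence of arrays. On the span of formal symbols $[\omega,i]$, define the inner product of $[\omega,i]$ and $[\omega',i']$ as the limit of $\langle P_\omega g_i,P_{\omega'}g_{i'}\rangle$. This form is positive semidefinite. Prepending a letter $j$ is symmetric, contractive, and idempotent modulo null vectors, since these properties hold along the sequence. It therefore extends to an orthogonal projection on the completed quotient space. This separable space realizes the limit. ∎

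*Step 1: A configuration.* The theorem is trivial if $\theta^\star=1$. Otherwise put $\theta=\theta^\star$. This value is not certified, because the certified set is open. We claim that there are $P$ and $g$, with $\|g\|=1$, such that

$$\langle g_i,(I-\theta P_\omega)y_i(g)\rangle\ge0\quad\text{for all }i\text{ and all words }\omega\text{ for }i.\tag{9}$$

Suppose not. By compactness, finitely many of these inequalities already have no common solution. Include among them at least one word for each $i$. The joint range of their left sides is compact, convex and disjoint from the nonnegative orthant. By separation, some nonnegative combination of the left sides is uniformly negative. After a small perturbation, all its coefficients are positive. Grouping them by source gives (1), a contradiction.

Write $x=x(g)$ and $y_i=y_i(g)$. We have $x\ne0$. Otherwise $y_i=-g_i$, and (9) would give $(1-\theta)|g_i|^2\le0$ for every $i$.

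*Step 2: The losses.* Let $\mathcal H$ be the separable space of this configuration. We work in $\bigoplus_{t\ge1}\mathcal H\cong\ell_2$. For $v\in\mathcal H$, put

$$\tilde v=\big((1-\theta)^{(t-1)/2}\,v\big)_{t\ge1}.$$

Let $P_\omega^{(t)}$ act as $I$ on the summands before $t$, as $P_\omega$ on summand $t$, and as $0$ afterwards. Define

$$\mathcal C_i=\overline{\operatorname{conv}}\Big(\{\tilde y_i\}\cup\{P_\omega^{(t)}\tilde y_i:t\ge1,\ \omega\text{ a word for }i\}\Big),\qquad L_i(w)=\tfrac12\operatorname{dist}(w,\mathcal C_i)^2 .$$

Each $L_i$ is convex and $1$-smooth. Its gradient at $w$ is $w$ minus the point of $\mathcal C_i$ nearest to $w$.

*Step 3: The minimizer.* Summing a geometric series and using (9),

$$\begin{aligned}\langle\tilde g_i,\tilde y_i-P_\omega^{(t)}\tilde y_i\rangle&=(1-\theta)^{t-1}\Big[\langle g_i,(I-P_\omega)y_i\rangle+\frac{1-\theta}{\theta}\langle g_i,y_i\rangle\Big]\\&=\frac{(1-\theta)^{t-1}}{\theta}\langle g_i,(I-\theta P_\omega)y_i\rangle\ge0 .\end{aligned}$$

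So $\tilde y_i$ is the point of $\mathcal C_i$ nearest to $\tilde x=\tilde y_i+\tilde g_i$, and $\nabla L_i(\tilde x)=\tilde g_i$. Since $\sum_iq_i\tilde g_i+\mu\tilde x=0$, we conclude that $w^\star=\tilde x$.

*Step 4: One summand per round.* Let $j\in M_i$. The product $P_j^{(t)}P_\omega^{(s)}$ equals $P_\omega^{(s)}$ if $s<t$, and $P_j^{(t)}$ if $s>t$. If $s=t$, it equals $P_{\omega'}^{(t)}$ for another word $\omega'$ for $i$. Hence $P_j^{(t)}$ maps $\mathcal C_i$ into itself.

If $w$ lies in the range of $P_j^{(t)}$, so does its nearest point in $\mathcal C_i$, since projecting that point would otherwise give a nearer one. Thus $\nabla L_i$ preserves this range. By induction on $t$, $\mathcal U_j(t)$ lies in the range of $P_j^{(t)}$, and $\mathcal K_t$ lies in the first $t$ summands. The part of $\tilde x$ beyond summand $R$ has squared norm $(1-\theta)^R|\tilde x|^2$. ∎

### C. Proof of Theorem 3

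Write $B_i=c_i(I-\theta p_i)$ and $Z=I-\theta\bar p$. With $x=x(g)$, the left side of (1) is

$$\sum_iq_i\langle g_i,B_ix\rangle-\sum_iq_i\langle g_i,B_ig_i\rangle .\tag{10}$$

*Lower bound on $\theta^\star$.* Let $1/\theta=\frac12\rho\sqrt\kappa+3$, so that $\theta\le\frac13$. Then

$$\theta(1+\theta)\rho\sqrt\kappa=2(1+\theta)(1-3\theta)<2(1-2\theta).$$

Choose $\rho'>\rho$ with $\theta(1+\theta)\rho'\sqrt\kappa\le2(1-2\theta)$. Choose $p_i,t_i$ for which the supremum in (2) is at most $\rho'^2$.

As a function of $t_i$, the $i$-th term in (2) is a parabola with vertex in $[-2,2]$. We may therefore clip each $t_i$ to this interval. Evaluating at $P=0$ shows that $\sum_iq_it_i^2\le\rho'^2$.

Set $c_i=1-\theta t_i\in[1-2\theta,\frac53]$. Then

$$B_i=Z-\theta(p_i-\bar p+t_iI)+\theta^2t_ip_i .$$

Put $\xi=\sqrt\mu\,|x|$. Using $\sum_iq_ig_i=-\mu x$ and Cauchy–Schwarz, we bound (10) by

$$-(1-\theta)\xi^2+2(1-2\theta)\xi\|g\|-(1-2\theta)(1-\theta)\|g\|^2 .$$

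Maximizing over $\xi$ gives $-\frac{1-2\theta}{1-\theta}\theta^2\|g\|^2\le-\frac12\theta^2\|g\|^2$. So $\theta$ is certified with $\delta=\theta^2/2$.

Since $1/\theta\le\frac{13}4\sqrt\kappa$, the prefactor in Theorem 1 is at most $100\kappa^4$. This also proves the upper bound on $R^\star$.

*Upper bound on $\theta^\star$.* Let $\theta$ be certified, and scale the $c_i$ so that $\sum_iq_i/c_i=1$. Fix $P$ and a unit vector $x$. Put

$$d_i=(B_i-Z)x,\qquad\Delta=\sum_iq_i|d_i|^2/c_i .$$

Then $\sum_iq_id_i/c_i=0$, so the tuple

$$g_i=\frac1{c_i}\Big(\frac{d_i}{2(1+\theta)}-\mu x\Big)$$

satisfies $x(g)=x$. The first sum in (10) is at least $\frac{\Delta}{2(1+\theta)}-\mu(1+\theta)$. The second is at most $\frac{\Delta}{4(1+\theta)}+\mu^2(1+\theta)$. As (10) is nonpositive,

$$\Delta\le\Delta_0:=4(1+\theta)^2\mu(1+\mu).$$

Let $\tau_i=c_i^{1/2}-c_i^{-1/2}$, $\sigma_i=\frac12(c_i^{1/2}+c_i^{-1/2})\ge1$ and $t_i=-\tau_i/(\theta\sigma_i)$. Direct expansion gives

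$$-\theta\sigma_i(p_i-\bar p+t_iI)x=c_i^{-1/2}d_i+\tfrac12\theta\tau_i(p_i+\bar p)x .$$

At $P=0$ we have $c_i^{-1/2}d_i=\tau_ix$, so $\sum_iq_i\tau_i^2\le\Delta_0$. The triangle inequality now yields

$$\theta\rho\le(1+\theta)\sqrt{\Delta_0}=2(1+\theta)^2\sqrt{\mu(1+\mu)} .$$

Using $\rho\le\frac12$ and $\mu\le1$, we get

$$\frac1\theta+2+\theta\ge\frac{\rho\sqrt\kappa}{2\sqrt{1+\mu}}\ge\frac{\rho\sqrt\kappa}2-\frac18 .$$

Thus $1/\theta^\star\ge\frac12\rho\sqrt\kappa-4$. Finally, Theorem 2 and the inequality $-\ln(1-\theta)\le\theta/(1-\theta)$ give $R^\star(\epsilon)\ge(1/\theta^\star-1)\ln(1/\epsilon)$. ∎

### D. Proof of Theorem 6

*Upper bound.* By Lemma 1(a), we may choose the $p_i$ after $P$ and $x$. Let $\Pi_{i,s}$ project onto the intersection of the ranges of the $P_j$ with $d(i,j)\le s$. Powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges [21]. So

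$$p_i=\frac1{r+1}\sum_{s=0}^r\Pi_{i,s}$$

is a strong limit of elements of $\mathcal P_i$, and we may use it with $t_i=0$.

If $d(i,i')=1$, then $\Pi_{i,s+1}\preceq\Pi_{i',s}$, and likewise with $i$ and $i'$ exchanged. Summing over $s$ shows that $p_i-p_{i'}$ has norm at most $1/(r+1)$. The Poincaré inequality on the cube gives

$$\mathbb E_i|(p_i-\bar p)x|^2\le\frac14\sum_{l=1}^k\mathbb E_i|(p_i-p_{i\oplus e_l})x|^2\le\frac{k}{4(r+1)^2}.$$

*Lower bound.* Let $h=r+1+\sqrt k$. Draw $z$ uniformly from the cube and, independently, $T$ uniformly from $[k/2-h,k/2+h]$. We apply Lemma 1(b) with

$$X=\{j:d(z,j)\le T\},\qquad B_i=\big(k-2d(z,i)\big)/\sqrt k .$$

The three moment conditions hold. By symmetry, take $i=0$, and write $|z|_1=d(z,0)$.

Fix a nonempty $J\subseteq M_0$. Let $\phi(z)$ be $d(z,J)-k/2+h$, clipped to $[0,2h]$. Then $\Pr(X\cap J=\emptyset\mid z)=\phi(z)/(2h)$, so

$$\mathbb E\big[B_0\mathbf 1\{X\cap J\ne\emptyset\}\big]=\frac1{2h\sqrt k}\,\mathbb E\sum_{l:z_l=1}\big(\phi(z)-\phi(z\oplus e_l)\big).\tag{11}$$

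Let $j\in J$ be nearest to $z$. At most $r$ terms of the sum have $j_l=1$, and each is at least $-1$. In the other terms, flipping coordinate $l$ lowers $d(z,J)$ by one, so these terms are nonnegative. They equal one on the event $F=\{||z|_1-k/2|\le\sqrt k\}$, because $|d(z,J)-|z|_1|\le r$.

The sum is therefore at least $|z|_1\mathbf 1_F-2r$. By Chebyshev's inequality and symmetry, its mean is at least $\frac34\cdot\frac k2-2r\ge k/8$. Hence (11) is at least $\sqrt k/(16h)$.

*Words of length one.* Let $\chi_j=((-1)^{j_l})_{l\le k}/\sqrt k$. In $\mathbb R\oplus\mathbb R^k$, let $x=(1,0)$, and let $P_j$ project onto the line through $(1,\chi_j)$. Then $P_jx=\frac12(1,\chi_j)$. For $j\in M_i$ we have $\langle\chi_i,\chi_j\rangle\ge\frac34$, and also $\mathbb E_i\chi_i=0$. If each $p_i$ is a convex combination of single projections, it follows that

$$\mathbb E_i\big\langle(0,\chi_i),(p_i-\bar p+t_iI)x\big\rangle\ge\tfrac38 .$$

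Cauchy–Schwarz finishes the proof. ∎

### E. Proof of Theorem 7

For $2^{-k}\le\eta\le\frac13$, there is a real polynomial $f$ of degree $O(\sqrt{k\log(1/\eta)})$ with $f(0)=1$ and $|f(s)|\le\eta$ for $s=1,\dots,k$ [22]. Hence such a polynomial exists with degree at most $r$ and $\eta=O(e^{-cr^2/k})$. When $r=O(\sqrt k)$, take $f=1$ and $\eta=1$.

Let $A$ be the adjacency matrix of the cube, and put $W=f((kI-A)/2)$. The eigenvalues of $(kI-A)/2$ are $0,\dots,k$, and its kernel consists of the constants. So $W$ is symmetric, fixes the constants, and has norm at most $\eta$ on their orthogonal complement. Also, $W_{ji}=0$ when $d(i,j)>r$.

Let $H_i$ be the Hessian of $L_i$, so that $0\preceq H_i\preceq I$. Put

$$H=\mathbb E_iH_i,\qquad H^{(j)}=\sum_iW_{ji}H_i,\qquad F_j=H^{(j)}-H .$$

Then $\mathbb E_jF_j=0$, and every real or complex vector $v$ satisfies

$$\mathbb E_j|F_jv|^2\le\eta^2\,\mathbb E_i|H_iv|^2\le\eta^2\langle v,Hv\rangle .\tag{12}$$

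Let $\gamma=\max\{4\eta^2,\mu\}$ and $Z=H+\mathrm i\gamma I$, where $\mathrm i^2=-1$. The resolvent identity gives

$$\mathbb E_j(Z+F_j)^{-1}-Z^{-1}=\mathbb E_j\,Z^{-1}F_j(Z+F_j)^{-1}F_jZ^{-1}.$$

Since $H^{(j)}$ is self-adjoint, $(Z+F_j)^{-1}$ has norm at most $1/\gamma$. By (12), for real $v$,

$$\big|\big\langle v,(\mathbb E_j(Z+F_j)^{-1}-Z^{-1})v\big\rangle\big|\le\tfrac14\big\langle v,H(H^2+\gamma^2I)^{-1}v\big\rangle .\tag{13}$$

Define $\varphi(s)=(s+\gamma)/(s^2+\gamma^2)$, the real part minus the imaginary part of $1/(s+\mathrm i\gamma)$. Put $B=\mathbb E_j\varphi(H^{(j)})$. By (13),

$$|\langle v,(B-\varphi(H))v\rangle|\le\tfrac{\sqrt2}4\langle v,\varphi(H)v\rangle .$$

For $s\ge0$ we have $1\le(s+\gamma)\varphi(s)\le2$. Therefore

$$\tfrac12(H+\gamma I)^{-1}\preceq B\preceq3(H+\gamma I)^{-1}.$$

So $B$ preconditions $H+\mu I$ to condition number at most $6\gamma/\mu$.

Device $j$ can apply $\varphi(H^{(j)})$ locally, since this operator is a limit of polynomials in Hessians that it holds. Applying either $B$ or $H$ thus takes one round and one vector per device. Preconditioned Chebyshev iteration reaches accuracy $\epsilon$ in $O(\sqrt{\gamma/\mu}\,\log(2\kappa/\epsilon))$ steps, and $\sqrt{\gamma/\mu}\le1+2\eta\sqrt\kappa$. ∎
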